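# Finite-Time Robust State-Parameter Estimation in Thévenin Batteries From Breaks of the Current

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the states, resistances, capacitances, and capacity of a Thévenin battery with any number $n$ of RC branches with distinct time constants. The information comes from *breaks* of the current, i.e., times, such as jumps or kinks, at which it is not real analytic. Suppose that the open-circuit voltage (OCV) map is a polynomial of degree at most a known $m$, and that one time window contains breaks at $m$ distinct values of the accumulated charge. We prove that two linear least-squares problems then recover the circuit, and the OCV as a function of charge, exactly. If the OCV map is known and has positive slope, the state of charge (SOC) and the capacity are also exact from the end of the window on. Neither rests nor persistent excitation are needed. The count $m$ does not depend on $n$, and it cannot be lowered when $n\ge 3m-2$. Under sufficiently small bounded disturbances and noise, every estimation error is at most proportional to their size, uniformly in time. A nonconvex fit over a known compact parameter set gives the same state and parameter guarantees for a known analytic OCV map, with a finite count depending only on the map, and for a Lipschitz one, given one reversal between constant currents.

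## I. INTRODUCTION

A battery management system acts on quantities that it cannot sense, chiefly the SOC, the capacity, and the impedance of each cell. It infers them from current and terminal voltage, commonly through a Thévenin model, in which an SOC-dependent source feeds a resistor and a chain of RC branches [1]. The parameters change over the life of the cell, so it matters which ordinary operating records determine them, and how accurately.

Several works address parts of this question. Work [2] proved global structural identifiability of linear generalized Randles circuits, up to the ordering of the branches. Paper [3] treated one RC branch and an unknown polynomial OCV map under constant current, and obtained local identifiability with known capacity. Work [4] identified a second-order circuit and a spline OCV map by an overparameterized regression with rank regularization, and [5] reconstructed OCV curves from field data with Gaussian processes. These two methods are validated on data, rather than by a condition on the current that guarantees recovery. For general nonlinear models, [6] related global identifiability to linear regressions. Recently, [7], [8] studied identification from a single experiment for analytic systems that are linear in the unknown coefficients, where recovery amounts to linear independence of the evaluated regressors.

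The closest result is that of Khennoune, Tran, Dinh, Van Gorp, and Moze [9]. For two RC branches and a known OCV map, their Theorems 1 and 2 give exponential convergence and robustness of the state and capacity estimates. These theorems need a current jump, uniform excitation on an infinite sequence of windows, and *exact* values of the four RC parameters. The latter come from rest intervals, with a guarantee for noise-free data only. Hence the scheme cannot start on a current that never rests, and its robustness bound does not cover the identification step.

We remove these restrictions by counting the charge levels at which the current fails to be analytic. For any number of branches with distinct time constants, we prove the following.

1. For a polynomial OCV map of degree at most $m$, breaks at $m$ levels in a single window give exact estimates in finite time, by linear least squares. The current may be continuous, and the coefficients of the map are used only for the SOC and the capacity. Given compact prior bounds, a nonconvex fit covers known analytic maps under a similar count, and Lipschitz maps under a current reversal or the two-rest hypotheses of [9] (Theorem 1).
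2. For small disturbances, the whole scheme, identification included, has a linear error bound with no transient term (Theorem 2).
3. The count $m$ is the least one that works for all orders. For piecewise-constant currents, our conditions for polynomial and for unknown Lipschitz maps are also necessary (Theorem 3).

Several tools are borrowed. Iterated integrals are standard in algebraic identification [10], and treating products of circuit and OCV coefficients as new unknowns appears in [4]. Nonsmooth inputs were used for the identifiability of linear delay systems in [11]. Our online stage and our treatment of two rests adapt [9]. The main new ingredients are the counting argument of Lemma 1 and the construction showing that the count is sharp.

*Notations.* We write $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L^2$ inner product and the $L^2$ and $L^\infty$ norms on a window $[0,T]$. Let $(\mathcal If)(t):=\int_0^tf$. Analytic means real analytic. Differential equations and identities between measurable functions hold almost everywhere (a.e.). The Chebyshev polynomial of degree $k$ is $\mathsf T_k$.

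## II. SYSTEM DESCRIPTION AND ANALYSIS

### A. Battery Model

With a known number $n\geq1$ of RC branches and the state $x:=(z,v_1,\dots,v_n)$, the model is
$$
\dot z=-\theta u,\qquad \dot v_i=-a_iv_i+g_iu,\qquad y=p(z)-\sum_{i=1}^nv_i-R_su. \tag{1}
$$
Here $z$ is the SOC, $v_i$ are the polarization voltages, and $p$ is the OCV map. The current $u$ and the voltage $y$ are measured. We have $\theta=1/Q$, $a_i=1/(R_iC_i)$, and $g_i=1/C_i$. The initial state and the vector
$$\Theta:=(R_s,R_1,\dots,R_n,C_1,\dots,C_n,Q)$$
of positive constants are unknown. The model of [9] is the case $n=2$.

**Assumption 1.** The current is measurable with $|u(t)|\le\overline u$, and $z(t)\in[0,1]$, for all $t\ge0$. The rates satisfy $a_1<\dots<a_n$. All difference quotients of $p$ on $[0,1]$ lie in an interval $[\ell_p,L_p]$ with $\ell_p>0$.

Fix $T>0$. Let $q:=\mathcal Iu$ be the accumulated charge and $J:=q([0,T])$. We call $\eta:=(R_s,a,g,v(0))\in\mathbb R^{3n+1}$ the *circuit vector*. Such a vector is *admissible* if $0<a_1<\dots<a_n$ and all $g_i>0$. Define
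$$
E_i(t):=e^{-a_it},\qquad U_i(t):=\int_0^te^{-a_i(t-\tau)}u(\tau)d\tau,\qquad V_i:=v_i(0)E_i+g_iU_i,
$$
and $\Psi(\eta):=R_su+\sum_iV_i$. The map $\Psi$ is $C^1$ from $\mathbb R^{3n+1}$ to $L^\infty(0,T)$. On the window,
$$
y=P\circ q-\Psi(\eta)+e, \tag{2}
$$
with $P(s)=p(z(0)-\theta s)$ and $e=0$. We keep the term $e$ to account for disturbances later.

### B. Informative Features of the Current

The difficulty in (2) is to tell the OCV term from the circuit term. The following features, all located inside the window, make this possible.

1. *Breaks.* A time $t\in(0,T)$ is a break if $q$ is analytic in no neighborhood of $t$. Its *level* is $q(t)$. Examples are kinks of $u$ and *jumps*, where $u$ has distinct one-sided limits. A *step* is a jump between two intervals on which $u$ is constant.
2. *Reversals.* For some $t_-\le t_+$, the current equals a constant $u_-$ on an interval ending at $t_-$, vanishes on $(t_-,t_+)$, and equals a constant $u_+$ on an interval starting at $t_+$, with $u_-u_+<0$.
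3. *Rest pairs.* For some $t_-<t_+$, the current vanishes on an interval ending at $t_-$ and on an interval starting at $t_+$. On $(t_-,t_+)$, it keeps one sign and is not a.e. zero.

For $p$ analytic near $[0,1]$, the required number of levels is defined as follows. Let $\Delta(z,\tilde z):=\int_0^1p'(z+\lambda(\tilde z-z))d\lambda$ be the divided difference of $p$. On a nondegenerate interval $J$, consider the functions
$$
F=\chi\cdot\Delta(\zeta,\tilde\zeta),\qquad \chi:J\to\mathbb R\ \text{ and }\ \zeta,\tilde\zeta:J\to[0,1]\ \text{ affine}. \tag{3}
$$
Let $N(p)$ be the least $N\ge1$ such that every such $F$ whose derivative takes one value at $N$ distinct points is affine. By rescaling, $N(p)$ does not depend on $J$. For a polynomial $p$, clearly $N(p)\le\deg p$.

In general $N(p)$ is finite, by the following case of Gabrielov's theorem [12], [13]. If $G(s,\lambda)$ is analytic near a compact box $[0,1]\times\mathcal B$, then the number of connected components of $\{s\in[0,1]:G(s,\lambda)=0\}$ is bounded uniformly in $\lambda\in\mathcal B$. Apply this with $J=[0,1]$ and $G=F'-c$, where $\lambda$ collects $c$ and the endpoint values of $\chi,\zeta,\tilde\zeta$. Since $G$ is linear in $(\chi,c)$, these entries can be scaled into $[-1,1]$. An analytic function that is not identically zero has only isolated zeros, so the claim follows.

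**Assumption 2.** One of the following holds.

- (a) The map $p$ is a polynomial of degree at most a known $m\ge1$. The window contains breaks at $m$ distinct levels, or a step.
- (b) The map $p$ is known and analytic near $[0,1]$. The window contains breaks at $N(p)$ distinct levels.
- (c) The window contains a reversal, or both a rest pair and a jump.

In cases (b) and (c), a compact set $K$ of admissible circuit vectors with $\eta\in K$ is known.

No excitation is required after time $T$. In every case the window contains a break, so $q$ is not constant.

## III. ESTIMATION SCHEME

The scheme identifies $\eta$ once, from the data on $[0,T]$, and then tracks the state online. Both stages rest on the fact that no nontrivial linear circuit can imitate a change of the OCV term.

### A. Separation of OCV and Circuit

A *linear response* is a function on $[0,T]$ given in the form
$$
f=\rho u+H\xi,\qquad \dot\xi=A\xi+Bu,
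$$
where $(H,A)$ is observable and all eigenvalues of $A$ are real and negative. It is *trivial* if $\rho=0$, $B=0$, and $\xi\equiv0$.

**Lemma 1.** Let $\Lambda$ be a nonempty set of break levels. Let $F_0,\dots,F_k\in C^1(J)$ be analytic near each point of $\Lambda$, and suppose that every $F_j$ whose derivative is constant on $\Lambda$ is affine. If a linear response satisfies
$$
f=\sum_{j=0}^k\mathcal I^j(F_j\circ q), \tag{4}
$$
then it is trivial.

*Proof.* Set $F_j:=0$ for $j>k$. For $j\ge0$, define the Lipschitz functions
$$
h_j:=HA^j\xi-\sum_{l\ge j}\mathcal I^{l-j}(F_l\circ q).
$$
Then $h_0=-\rho u$ by (4), and differentiation gives
$$
\dot h_j=\big(HA^jB-F_j'(q)\big)u+h_{j+1}. \tag{5}
$$

*No analytic feedback at a break.* Let $X$ collect $q$, $\xi$, and the functions $\mathcal I^i(F_l\circ q)$ for $1\le i\le l\le k$. It satisfies $\dot X=G_0(X)+G_1u$ with $G_1$ constant. Let $t_*$ be a break with level in $\Lambda$. Near $X(t_*)$, the field $G_0$ is analytic and each $h_j$ is an analytic function of $X$.

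Suppose that $u=\Gamma(X)$ a.e. near $t_*$, with $\Gamma$ analytic near $X(t_*)$. Then $X$ solves an analytic autonomous differential equation near $t_*$, so $q$ is analytic there. Since $t_*$ is a break, no such $\Gamma$ exists.

*Induction.* If $\rho\ne0$, then $u=-h_0/\rho$ has the excluded form. Hence $\rho=0$ and $h_0\equiv0$. Suppose now that $h_j\equiv0$. By (5),
$$
\big(F_j'(q)-HA^jB\big)u=h_{j+1}.
$$
If the bracket were nonzero at a break with level in $\Lambda$, dividing by it would again give the excluded form. Thus $F_j'=HA^jB$ on $\Lambda$. By hypothesis $F_j$ is affine, so $F_j'=HA^jB$ on all of $J$, and $h_{j+1}\equiv0$.

*Conclusion.* All $h_j$ vanish. For $j>k$, this reads $HA^j\xi\equiv0$. Observability gives $A^{k+1}\xi\equiv0$, so $\xi\equiv0$. Then $Bu=0$. Since $u$ has a break, it is not a.e. zero, and so $B=0$. ∎

The remaining features involve constant currents and allow a direct computation.

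**Lemma 2.** A linear response $f$ is trivial in each of the following cases:

- (i) the window contains a step, and (4) holds with polynomials $F_j$;
- (ii) the window is as in Assumption 2(c), and $f=F\circ q$ with $F$ continuous.

*Proof.* In all cases $u$ has a jump, while $\rho u$ equals a continuous function a.e. Hence $\rho=0$. On an interval where $u\equiv c$, with $t_0$ an endpoint,
$$
\xi(t)=-A^{-1}Bc+e^{A(t-t_0)}\omega,\qquad \omega:=\xi(t_0)+A^{-1}Bc.
$$
The transient $He^{A(t-t_0)}\omega$ is a combination of functions $t^le^{\lambda t}$ with $\lambda<0$. By observability, it vanishes identically only if $\omega=0$. Recall that the functions $t^le^{\lambda t}$, with $l\ge0$ an integer and $\lambda\in\mathbb R$, are linearly independent on any interval.

*Step.* Let $u$ step from $u_-$ to $u_+$ at $t_0$. On each side, the right-hand side of (4) is a polynomial in $t$, so the transient vanishes. Thus $\xi(t_0)=-A^{-1}Bu_-=-A^{-1}Bu_+$, which gives $B=0$ and $\xi(t_0)=0$.

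*Reversal.* For small $s>0$, the charge is the same at the times $t_--s/|u_-|$ and $t_++s/|u_+|$, and hence so is $f$. With $\omega_\pm:=\xi(t_\pm)+A^{-1}Bu_\pm$, it follows that
$$
He^{-As/|u_-|}\omega_--He^{As/|u_+|}\omega_+
$$
is constant in $s$. The first term has only positive exponents and the second only negative ones, so $\omega_\pm=0$. Since $\xi(t_+)=e^{A(t_+-t_-)}\xi(t_-)$, we get
$$\big(u_+I-u_-e^{A(t_+-t_-)}\big)A^{-1}B=0.$$
All eigenvalues of the bracket have the sign of $u_+$. Hence $B=0$ and $\xi(t_-)=0$.

*Rest pair.* On each rest $f$ is constant, so $\xi(t_\pm)=0$. Therefore
$$\Big(\int_{t_-}^{t_+}e^{A(t_+-\tau)}u(\tau)d\tau\Big)B=0.$$
The eigenvalues of this matrix are $\int_{t_-}^{t_+}e^{\lambda(t_+-\tau)}u(\tau)d\tau\ne0$, where $\lambda$ ranges over those of $A$. Hence $B=0$.

In each case $B=0$ and $\xi$ vanishes at one time, so $\xi\equiv0$. ∎

### B. Identification Over One Window

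#### 1) Polynomial OCV Maps

In case (a), let $\Pi$ be the orthogonal projector of $L^2(0,T)$ onto the orthogonal complement of
$$
\mathcal N:=\operatorname{span}\{u,\ \mathcal I^j(q^k):0\le j\le n,\ 0\le k\le m\}.
$$
This space depends only on the measured current. With $\phi_j:=\Pi\mathcal I^jy$, compute
$$
\hat\sigma:=\arg\min_{\sigma'\in\mathbb R^n}\Big\|\phi_0+\sum_{j=1}^n\sigma_j'\phi_j\Big\|_2, \tag{6a}
$$
$$
-\hat a_1>\dots>-\hat a_n\ \text{ the roots of }\ s^n+\hat\sigma_1s^{n-1}+\dots+\hat\sigma_n, \tag{6b}
$$
$$
(\hat P,\hat R_s,\hat g,\hat v(0)):=\arg\min_{\tilde P,\tilde R,\tilde g,\tilde v}\big\|y-\tilde P\circ q+\Psi(\tilde R,\hat a,\tilde g,\tilde v)\big\|_2, \tag{6c}
$$
where $\tilde P$ ranges over polynomials of degree at most $m$. Both minimizations are linear least-squares problems, and no initial guess is involved. Let $\hat\eta:=(\hat R_s,\hat a,\hat g,\hat v(0))$.

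**Lemma 3.** Under Assumptions 1 and 2(a), there exist $c_1,r_1>0$ with the following property. If $y$ has the form (2), with $P$ any polynomial of degree at most $m$ and $\|e\|_2\le r_1$, then (6) is well defined and
$$
|\hat\eta-\eta|+\max_J|\hat P-P|\le c_1\|e\|_2 .
$$

*Proof.* *Independence.* Suppose that
$$
\rho u+\sum_i(\alpha_iE_i+\beta_iU_i)=\sum_{j=0}^n\mathcal I^j(F_j\circ q) \tag{7}
$$
with polynomials $F_j$ of degree at most $m$. The left-hand side is a linear response with $A=-\operatorname{diag}(a)$, $H=(1,\dots,1)$, $B=\beta$, and $\xi(0)=\alpha$. If $F_j'$ takes one value at $m$ points, it is constant. Thus Lemma 1 or Lemma 2(i) shows that (7) forces $\rho=0$ and $\alpha=\beta=0$.

This has two consequences. First, $\sum_i\kappa_iV_i\in\mathcal N$ implies $\kappa_ig_i=0$ for all $i$, so $\Pi V_1,\dots,\Pi V_n$ are independent. Second, the regressors $u$, $E_i$, $U_i$, $q^k$ of (6c) at $\hat a=a$ are independent, because a polynomial vanishing on $J$ is zero.

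*Exact data.* Let $e=0$. For $0\le j\le n$, both $\mathcal I^j(P\circ q)$ and $\mathcal I^ju$ belong to $\mathcal N$, since $\mathcal Iu=q$. Integrating the branch dynamics gives
$$\mathcal IV_i=-V_i/a_i+(v_i(0)+g_iq)/a_i.$$
By induction, $\mathcal I^jV_i-(-1/a_i)^jV_i\in\mathcal N$ for $j\le n$. Hence
$$
\phi_j=-\sum_{i=1}^n(-1/a_i)^j\,\Pi V_i,\qquad 0\le j\le n. \tag{8}
$$
The numbers $-1/a_i$ are distinct and nonzero, so the Vandermonde determinant shows that $\phi_1,\dots,\phi_n$ are independent.

Define $\sigma$ by $\prod_i(s+a_i)=s^n+\sum_j\sigma_js^{n-j}$. By (8), $\phi_0+\sum_j\sigma_j\phi_j=0$. Thus $\hat\sigma=\sigma$ and $\hat a=a$. The true values then give zero residual in (6c), whose minimizer is unique.

*Perturbed data.* The signals $\phi_j$ do not depend on $P$, and changing $P$ in (6c) only translates $\hat P$. Hence the map $e\mapsto(\hat\eta,\hat P-P)$ does not depend on $P$.

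A least-squares solution is a $C^1$ function of its data and regressors near any independent family of regressors. Simple real roots of a real polynomial stay real and vary smoothly under small changes of the coefficients. The regressors of (6c) are $C^1$ in $\hat a$. The map is therefore well defined and $C^1$ near $0\in L^2(0,T)$, hence Lipschitz on a small ball. ∎

**Remark 1.** The proof also yields the following.

- Let $M$ be the Gram matrix of the measured $\phi_1,\dots,\phi_n$. For any $e$, we have $\phi_0+\sum_j\sigma_j\phi_j=\Pi\prod_i(1+a_i\mathcal I)e$. Hence, whenever $M$ is invertible,
$$|\hat\sigma-\sigma|\le\lambda_{\min}(M)^{-1/2}\prod_i(1+a_iT)\,\|e\|_2.$$
- If only a bound $n'\ge n$ is known, build $\mathcal N$ and $M$ with $n'$ in place of $n$. For $e=0$, (8) gives $\operatorname{rank}M=n$, so the order is identified too.
- In Lemma 3, the polynomials can be replaced by any finite-dimensional space that contains the affine functions and whose members meet the hypotheses of Lemma 1 for a common $\Lambda$. An example is the space of cubic splines in $q$ with fixed knots, given three break levels inside each knot interval.

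#### 2) General OCV Maps

In case (b), let $\mathcal P:=\{p\circ\zeta:\ \zeta:J\to[0,1]\text{ affine}\}$. In case (c), let $\mathcal P$ be the set of all continuous functions on $J$, so that $p$ is not used. Choose
$$
\hat\eta\in\arg\min_{\tilde\eta\in K}\ \inf_{\tilde P\in\mathcal P}\big\|y-\tilde P\circ q+\Psi(\tilde\eta)\big\|_\infty . \tag{9}
$$
The objective is continuous in $\tilde\eta$, so a minimizer exists. Unlike (6a) and (6c), this problem is not convex in general.

**Lemma 4.** Under Assumptions 1 and 2(b) or 2(c), there exists $c_2>0$ such that $|\hat\eta-\eta|\le c_2\|e\|_\infty$ whenever $y$ has the form (2) with $P\in\mathcal P$.

*Proof.* The optimal value in (9) is at most $\|e\|_\infty$. By the triangle inequality, the lemma holds with $c_2=2c$ if
$$
|\tilde\eta-\eta|\le c\,\big\|\Psi(\tilde\eta)-\Psi(\eta)-(\tilde P-P)\circ q\big\|_\infty
$$
for all $\tilde\eta\in K$ and $P,\tilde P\in\mathcal P$. Suppose that no such $c$ exists. Then there are $\eta_k\in K\setminus\{\eta\}$ and $P_k,\tilde P_k\in\mathcal P$ such that
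$$
f_k:=\frac{\Psi(\eta_k)-\Psi(\eta)}{|\eta_k-\eta|},\qquad F_k:=\frac{\tilde P_k-P_k}{|\eta_k-\eta|}
$$
satisfy $\|f_k-F_k\circ q\|_\infty\to0$. Along a subsequence, $\eta_k\to\tilde\eta\in K$ and $(\eta_k-\eta)/|\eta_k-\eta|\to\delta\eta\neq0$. We claim that $f_k$ converges in $L^\infty$ to a nontrivial linear response $f$.

*Case $\tilde\eta\ne\eta$.* The limit is a positive multiple of $\Psi(\tilde\eta)-\Psi(\eta)$. Merging branches with equal rates writes it as a linear response with $H=(1,\dots,1)$ and a diagonal $A$ with distinct entries. All gains are positive, so $B=0$ would force $\tilde a=a$ and $\tilde g=g$. Then $\rho=0$ and $\xi(0)=0$ would force $\tilde\eta=\eta$. Thus $f$ is nontrivial.

*Case $\tilde\eta=\eta$.* The limit is the derivative of $\Psi$ at $\eta$ in the direction $\delta\eta=(\delta R_s,\delta a,\delta g,\delta v(0))$. It equals $\delta R_su+\sum_i\delta V_i$, where
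$$\frac{d}{dt}\delta V_i=-a_i\delta V_i-\delta a_iV_i+\delta g_iu,\qquad \delta V_i(0)=\delta v_i(0).$$
With the states $\xi_i:=(\delta V_i,-\delta a_iV_i)$, this is a linear response with blocks
$$
A_i=\begin{pmatrix}-a_i&1\\0&-a_i\end{pmatrix},\qquad B_i=\begin{pmatrix}\delta g_i\\-\delta a_i\,g_i\end{pmatrix},\qquad H_i=(1,0).
$$
The pair $(H,A)$ is observable because the $a_i$ are distinct. The response is nontrivial because $\delta\eta\ne0$ and $g_i>0$.

*Contradiction.* Since $\|(F_k-F_l)\circ q\|_\infty=\max_J|F_k-F_l|$, the $F_k$ converge uniformly to a continuous $F$ with $f=F\circ q$. In case (c), this contradicts Lemma 2(ii).

In case (b), write $P_k=p\circ\zeta_k$ and $\tilde P_k=p\circ\tilde\zeta_k$. Then $F_k=\chi_k\Delta(\zeta_k,\tilde\zeta_k)$ with $\chi_k$ affine. Along a further subsequence, $\zeta_k$ and $\tilde\zeta_k$ converge. Since $\Delta\ge\ell_p$, so does $\chi_k$. Hence $F$ has the form (3). Lemma 1, with the single function $F_0=F$ and a set $\Lambda$ of $N(p)$ break levels, now gives the contradiction. ∎

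### C. Online Estimator

At time $T$, compute $\hat\eta$ from (6) in case (a), and from (9) otherwise. Set $\hat C_i:=1/\hat g_i$ and $\hat R_i:=\hat g_i/\hat a_i$. The following signals are evaluated on $[0,T]$ from the stored data, and in real time afterwards:
$$
\dot{\hat v}_i=-\hat a_i\hat v_i+\hat g_iu,\qquad \overline y:=y+\sum_i\hat v_i+\hat R_su,\qquad \hat z:=p^{-1}(\operatorname{sat}\overline y). \tag{10}
$$
Here $\hat v_i$ starts from the identified $\hat v_i(0)$, and $\operatorname{sat}$ is the projection onto $[p(0),p(1)]$. With $\tilde q:=q-\frac1T\int_0^Tq$, which is nonzero, the capacity is estimated once by
$$
\hat\theta:=-\langle\tilde q,\hat z\rangle/\|\tilde q\|_2^2,\qquad \hat Q:=1/\hat\theta. \tag{11}
$$
We collect these estimates in $\hat x$ and $\hat\Theta$.

### D. Finite-Time Convergence

Because the initial polarization voltages are identified along with the parameters, the estimator has no transient.

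**Theorem 1.** Consider (1) with $p$ known and the estimator (10), (11). Under Assumptions 1 and 2, the estimator is well defined, $\hat\Theta=\Theta$, and
$$
\hat x(t)=x(t),\qquad \overline y(t)=p(z(t)),\qquad\forall t\ge T.
$$
In cases (a) and (c), knowledge of $p$ is needed only for $\hat z$ and $\hat Q$.

*Proof.* Equation (2) holds with $e=0$, and $P$ belongs to the class used in each case. Lemma 3 or 4 gives $\hat\eta=\eta$. Hence all resistances and capacitances are exact, and $\hat v_i\equiv v_i$. It follows that $\overline y=p(z)$ and $\hat z=z$ on $[0,\infty)$. Finally, $z=z(0)-\theta q$ and $\tilde q$ has zero mean, so $\langle\tilde q,\hat z\rangle=-\theta\|\tilde q\|_2^2$ and $\hat Q=Q$. The last statement holds because neither (6) nor, in case (c), (9) involves $p$. ∎

**Remark 2.** In case (a), with exact data, the two cut-off voltages $p(0)$ and $p(1)$ can replace the knowledge of $p$. Indeed, $\hat P(s)=p(z(0)-\theta s)$ for all real $s$. Let $s_1$ be the largest $s\le0$ with $\hat P(s)=p(1)$, and $s_0$ the smallest $s\ge0$ with $\hat P(s)=p(0)$. Then $Q=s_0-s_1$ and $z(0)=s_0/Q$, which determines $p$ itself.

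### E. Robustness of the Complete Scheme

As in [9], we add process disturbances and measurement noise:
$$
\dot z=-\theta u+d_0,\qquad \dot v_i=-a_iv_i+g_iu+d_i,\qquad y=p(z)-\sum_iv_i-R_su+w. \tag{12}
$$
They act during the identification window as well as after it.

**Assumption 3.** The signals $d_0,\dots,d_n,w$ are measurable and bounded in absolute value by $\overline d$.

**Theorem 2.** Consider (12) with $p$ known and the estimator (10), (11), under Assumptions 1–3. There exist $\gamma,r>0$ such that, if $\overline d\le r$, the estimator is well defined and
$$
|(x(t),\Theta)-(\hat x(t),\hat\Theta)|+|\overline y(t)-p(z(t))|\le\gamma\overline d,\qquad\forall t\ge T.
$$
The constants do not depend on the disturbances, and they depend on the current after time $T$ only through $\overline u$.

*Proof.* *Identification.* On the window, $|z-z(0)+\theta q|\le T\overline d$. Choose $\tau_\pm\in[0,T]$ such that $q(\tau_\pm)$ are the endpoints of $J$. Let $\zeta$ be the affine function with $\zeta(q(\tau_\pm))=z(\tau_\pm)$, which maps $J$ into $[0,1]$.

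The affine function $\zeta(s)-z(0)+\theta s$ is bounded by $T\overline d$ at the endpoints of $J$, hence on $J$. Thus $\|\zeta\circ q-z\|_\infty\le2T\overline d$. Moreover, $|v_i-V_i|\le\overline d/a_i$. Therefore (2) holds with $P=p\circ\zeta$ and
$$
\|e\|_\infty\le c_0\overline d,\qquad c_0:=1+2TL_p+\sum_i1/a_i .
$$
This $P$ belongs to the class used in each case. In case (a), we require $c_0\sqrt T\,r\le r_1$. Lemma 3 or 4 then gives $|\hat\eta-\eta|\le c_3\overline d$, with $c_3:=c_0c_1\sqrt T$ or $c_3:=c_0c_2$, respectively. We take $r\le1$ small enough that $\hat a_i\ge a_i/2$ and $\hat g_i\ge g_i/2$.

*Polarization voltages.* For all $t\geq0$, we have $|v_i|\le\overline v_i:=|v_i(0)|+(g_i\overline u+1)/a_i$. The error $\varepsilon_i:=v_i-\hat v_i$ obeys
$$
\dot\varepsilon_i=-\hat a_i\varepsilon_i+(\hat a_i-a_i)v_i+(g_i-\hat g_i)u+d_i .
$$
Hence $|\varepsilon_i(t)|\le k_i\overline d$ for all $t\ge0$, where $k_i:=c_3+2(c_3(\overline v_i+\overline u)+1)/a_i$.

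*OCV and SOC.* By (10) and (12),
$$\overline y-p(z)=-\sum_i\varepsilon_i+(\hat R_s-R_s)u+w.$$
So $|\overline y-p(z)|\le c_4\overline d$ with $c_4:=\sum_ik_i+c_3\overline u+1$. The map $\operatorname{sat}$ is nonexpansive and fixes $p(z)$, and $p^{-1}$ is $1/\ell_p$-Lipschitz. Thus $|\hat z-z|\le c_4\overline d/\ell_p$ for all $t\ge0$.

*Capacity and RC values.* On the window, $|\hat z-z(0)+\theta q|\le(c_4/\ell_p+T)\overline d$. The Cauchy–Schwarz inequality in (11) gives
$$
|\hat\theta-\theta|\le c_5\overline d,\qquad c_5:=\sqrt T\,(c_4/\ell_p+T)/\|\tilde q\|_2 .
$$
Decrease $r$ so that $c_5r\le\theta/2$. Then
$$
|\hat Q-Q|\le2Q^2c_5\overline d,\qquad|\hat C_i-C_i|\le2C_i^2c_3\overline d,\qquad|\hat R_i-R_i|\le2(1+R_i)c_3\overline d/a_i .
$$
Adding the componentwise bounds gives $\gamma$. ∎

**Remark 3.** When the capacitances are unknown, [9] needs a rest pair and a jump. Under these hypotheses and prior bounds $K$, Theorems 1 and 2 drop the recurrent excitation, replace exponential by finite-time convergence, and extend robustness to the RC parameters. If the RC parameters are supplied exactly from elsewhere, the asymptotic results of [9] also cover some situations outside Assumption 2.

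### F. Sharpness of the Conditions

The next result concerns the data, so it applies to every estimator.

**Theorem 3.**

- (i) Let $m\ge1$ and $n\ge3m-2$. There exist a polynomial $p$ of degree $m$, a piecewise-analytic current with jumps at exactly $m-1$ levels and no other breaks, and two batteries (1) satisfying Assumption 1 with the following property. They share $p$ and all resistances and capacitances, their capacities differ, and their voltages coincide for all $t\ge0$.
- (ii) Let $u$ be piecewise constant on $[0,T]$, with finitely many pieces. If there is no step, the data on the window do not determine $\eta$, even when $p$ is known. If there is neither a reversal nor a rest pair, they do not determine $\eta$ when $p$ is only known to satisfy Assumption 1 for some $\ell_p,L_p$.

*Proof.* For (i), let $\mu:=3m-2$. It suffices to treat $n=\mu$, since identical extra branches can be added to both batteries.

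*Current.* Let $k_0,\dots,k_\mu$ be the walk
$$
0;\quad1,0,1;\quad2,1,2;\quad\dots;\quad m-1,m-2,m-1;\quad m,
$$
whose steps are $\pm1$. Let $Z$ be the piecewise-linear function on $[0,\mu\pi]$ with $Z(j\pi)=k_j\pi$. Since $k_j$ and $j$ have the same parity, $\cos Z(\omega)=\cos\omega$. Define
$$
\Xi(s):=\begin{cases}\cos\big(Z(\mu\arccos s)/m\big),&-1\le s\le1,\\ \cosh\big((\mu/m)\operatorname{arcosh}s\big),&1\le s\le2.\end{cases}
$$
This function is continuous and satisfies $\mathsf T_m(\Xi(s))=\mathsf T_\mu(s)$. By the inverse function theorem, it is analytic wherever $\mathsf T_m'(\Xi)\ne0$.

At the finitely many remaining points, $|s|<1$ and $\Xi=\cos(k\pi/m)$ with $1\le k\le m-1$. If the walk passes straight through $k$, then $\Xi$ is analytic there. If it turns, then $\Xi'$ jumps between two opposite nonzero values. The walk turns at every such $k$.

Let $b:=\Xi(2)>1$, fix $Q>0$, and set
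$$
z(t):=\frac{b-\Xi(2-3e^{-t})}{b+1}\in[0,1],\qquad u:=-Q\dot z .
$$
This current is bounded, and its breaks are jumps at exactly $m-1$ levels.

*OCV map.* Let
$$W(z):=\mathsf T_m(b)-\mathsf T_m(b-(b+1)z)=\sum_{j=1}^mW_jz^j.$$
Since $\mathsf T_m<\mathsf T_m(b)$ on $[-1,b)$ and $\mathsf T_m'(b)>0$, the polynomial $W(z)/z$ is positive on $[0,1]$. For $\kappa\in(0,1)$ and any $p_0$, put
$$
p(z):=p_0+\sum_{j=1}^m\frac{1-\kappa}{1-\kappa^j}W_jz^j,\qquad\text{so that}\qquad p(z)-p(\kappa z)=(1-\kappa)W(z).
$$
As $\kappa\to1$, $p'(z)\to W(z)/z$ uniformly on $[0,1]$. Fix $\kappa$ such that $p'>0$ there.

*Two batteries.* Along the trajectory,
$$
W(z(t))=\mathsf T_\mu(2)-\mathsf T_\mu(2-3e^{-t})=\sum_{i=1}^\mu\beta_ie^{-it}
$$
for some $\beta_i$, with no constant term. Give both batteries the rates $a_i=i$ and the same $g_i$ and $R_s$. The first has capacity $Q$, SOC $z$, and $v_i(0)=(1-\kappa)\beta_i$. The second has capacity $Q/\kappa$, SOC $\kappa z$, and $v_i(0)=0$. Their voltages differ by
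$$p(z)-p(\kappa z)-(1-\kappa)\sum_i\beta_ie^{-it}=0,$$
which proves (i).

*No step.* Here $u$ equals a constant $u_0$. For small $\epsilon>0$, replacing $(R_s,g_1,v_1)$ by $(R_s-\epsilon/a_1,\ g_1+\epsilon,\ v_1+\epsilon u_0/a_1)$ preserves (1) and $y$.

*No reversal and no rest pair.* Here $u$ keeps one sign and vanishes on at most one maximal interval. Let $\dot\nu=-a_1\nu+u$, with $\nu=0$ on that interval, or $\nu(0)=0$ if there is none. Elsewhere $|u|$ is bounded away from zero, so $|\dot\nu|\le L|\dot z|$ on the window for some $L$.

Since $z$ is monotone, $\nu=F\circ z$ for a Lipschitz function $F$, which we extend to $[0,1]$ by constants. Replacing $(g_1,v_1,p)$ by $(g_1+\epsilon,\ v_1+\epsilon\nu,\ p+\epsilon F)$ preserves (1) and $y$. For small $\epsilon>0$, the new map satisfies Assumption 1. ∎

**Remark 4.** A piecewise-constant current with a rest pair has a jump. For piecewise-constant currents, the conditions on the window in Assumptions 2(a) and 2(c) are therefore necessary and sufficient to determine $\eta$, for polynomial and for unknown Lipschitz maps, respectively. The current in (i) decays to zero, so it does not satisfy the recurrent excitation assumed in [9].

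## IV. ILLUSTRATIONS

The examples below are analytical, and we report no simulations.

### A. Second-Order Battery With a Seventh-Degree OCV Map

The battery simulated in [9] has $n=2$ and $m=7$. The space $\mathcal N$ is then spanned by $25$ signals, (6a) has $2$ unknowns, and (6c) has $13$.

Suppose that, on the window, the current is a triangular wave between $10$ and $20$ A. It has no rest and no jump, so it triggers neither the RC identification nor the $R_s$ update of [9]. Its corners are breaks, and they lie at distinct levels because $q$ is strictly increasing. Theorems 1 and 2 apply once the window contains seven corners.

The piecewise-constant driving profile of [9] has its first step at $21$ s, so Theorem 1 applies to every $T>21$ s. In [9], the RC parameters become available at $163.9$ s, and the asymptotically convergent capacity updates begin at $321.1$ s. This comparison concerns exact data only. A short window can make $\gamma$ very large and $r$ very small.

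### B. A Jump That Does Not Suffice

For $m=2$, the count is already sharp at $n=2$. Let $a=(1,2)$ and
$$
p(z)=3+2z-\tfrac23z^2,\qquad z(t)=1-\big|1-\tfrac32e^{-t}\big|,\qquad u=-Q\dot z .
$$
The only break is a jump at $t=\ln\frac32$, and
$$p(z)-p(z/2)=\tfrac12z(2-z)=\tfrac32e^{-t}-\tfrac98e^{-2t}.$$
Hence a battery with capacity $Q$, SOC $z$, and $v(0)=(\frac32,-\frac98)$ has the same voltage for all time as one with the same circuit, capacity $2Q$, SOC $z/2$, and $v(0)=0$.

## V. CONCLUSION

For a Thévenin battery with distinct time constants and a known, increasing polynomial OCV map of degree $m$ with positive slope, current breaks at $m$ charge levels determine all states and parameters. Linear least squares and an inversion of the map recover them in finite time, with errors proportional to small disturbances. Given compact prior bounds, the guarantees extend to known analytic maps under a similar count, and to Lipschitz maps under a reversal, or a rest pair and a jump.

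Two questions remain open. The count $m$ is optimal for $n\ge3m-2$, but we do not know the least count for a fixed small $n$ and large $m$. Also, $\gamma$ and $r$ depend on the window and are only partly explicit, and bounding them by the size and spacing of the breaks would guide the choice of $T$.
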